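\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\STMA}{\texttt{STMA}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bK}{\mathbf{K}}
\newcommand{\bL}{\mathbf{L}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\Sig}{\bm{\Sigma}}
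\newcommand{\hSig}{\widehat{\bm{\Sigma}}}
\newcommand{\oSig}{\overline{\bm{\Sigma}}}
\newcommand{\hoSig}{\widehat{\overline{\bm{\Sigma}}}}
\newcommand{\hA}{\widehat{\mathbf{A}}}
\newcommand{\hB}{\widehat{\mathbf{B}}}
\newcommand{\hG}{\widehat{\mathbf{G}}}
\newcommand{\hH}{\widehat{\mathbf{H}}}
\newcommand{\hQ}{\widehat{\mathbf{Q}}}
\newcommand{\herm}{^{\mathsf{H}}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\lmin}{\lambda_{\min}}
\DeclareMathOperator{\av}{av}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\vect}{vec}
\DeclareMathOperator{\diag}{diag}

\title{A Short Proof of the Concentration Bound for\\ Spatio-Temporal Monge Alignment using Residuals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Spatio-Temporal Monge Alignment (\STMA{}) transports a multivariate signal to a barycenter of source domains. Its main guarantee, due to Gnassounou, Collas, Flamary, Lounici and Gramfort, bounds the error of the estimated mapping by a bias term plus a variance term of order $n_\ell^{-1/2}$, where $n_\ell$ is the signal length. We give a short, self-contained proof with explicit constants. One elementary inequality, applied three times, handles both the barycenter and the Monge mapping. One exponential moment handles all frequencies and all domains. The printed statement needs two corrections, and a scalar example shows that neither can be avoided: its bias term is not that of the Welch estimator, and a bound with deterministic constants requires a minimal signal length. We prove the corrected theorem with the original variance rate, with no loss in the number of domains, and for every window. The same proof gives the printed bias term when the Welch estimator is replaced by a truncated periodogram.
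\end{abstract}

\section{Introduction}

Recordings made on different subjects or devices have different spectra, so a predictor trained on some of them can fail on the others. Monge Alignment filters each recording towards a common reference. It was introduced channel by channel in \cite{cmmn} and extended to correlated channels, under the name \STMA{}, by Gnassounou et al.\ \cite{stma}. The filters come from estimated cross-power spectral densities (cross-PSDs), and the main theorem of \cite{stma}, the \STMA{} concentration bound, measures the resulting error.

\paragraph{Stability of Gaussian mappings and barycenters}
The proof in \cite{stma} is the only one we know of. It imports a perturbation inequality for the Monge mapping, obtained in \cite{flamary} through the matrix geometric mean. It then treats one barycenter iteration with the Lipschitz bound for the matrix square root \cite{ando,schmitt}, on an event where every source is accurately estimated. First-order perturbations of the geometric mean are studied in \cite{iannazzo,grover}. More recent results concern independent samples: \cite{delmoral} bounds the mean squared error of a regularized Monge mapping, and \cite{peng} proves concentration of the exact barycenter, with a logarithmic dependence on the number of sources.

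\paragraph{Concentration of spectral estimators}
The probabilistic part of \cite{stma} is imported from Lamperski \cite{lamperski}. That work writes a spectral estimator as a quadratic form and uses the Hanson--Wright inequality and a net. To be uniform in frequency, it also controls the estimator lag by lag.

\paragraph{Contributions}
We prove the bound without any of these imported results (Table~\ref{tab:comparison}). Beyond basic linear algebra and probability, we use only the size of a net of the sphere.
\begin{itemize}
\item Each nonlinear step of \STMA{} solves an equation that prescribes $\bB\bS\bB$, with $\bB$ unknown. A one-line identity bounds the error in $\bB$ by the residual of that equation. We never perturb the closed formula of the Monge mapping.
\item The resulting estimate is global and involves only an average of the errors over domains. No event has to be imposed on each source, and Jensen's inequality does the work of a union bound.
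\item We correct the statement in two places and prove that both corrections are needed (Section~\ref{sec:printed}).
\end{itemize}
Several ingredients are borrowed. For $\bS=\bI$, the residual inequality is a form of the square root bound of \cite{ando,schmitt}, and our proof extends the classical eigenvector argument for that case. Our barycenter step takes the two square roots in the same order as \cite{stma}. The quadratic form representation, the bias formula and the reduction to a net follow \cite{lamperski}. Controlling a trigonometric polynomial by its values on a grid is classical in spectral estimation \cite{woodroofe}, and the chi-square moment computation is standard \cite{laurent}.

\begin{table}[t]
\centering\small
\begin{tabular}{|l|l|l|}
\hline
\textbf{Step} & \textbf{Proof in \cite{stma}} & \textbf{Present proof}\\
\hline\hline
Monge mapping & geometric mean analysis of \cite{flamary} & Lemma~\ref{lem:residual}, once\\
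Barycenter & \cite{schmitt} and an event for each source & Lemma~\ref{lem:residual}, twice\\
Cross-PSD & uniform bound of \cite{lamperski} & one exponential moment\\
Several domains & joint probability not estimated & Jensen's inequality\\
\hline
\end{tabular}
\caption{Ingredients of the two proofs.}
\label{tab:comparison}
\end{table}

\paragraph{Paper outline}
Section~\ref{sec:setting} describes the model and the estimator. Section~\ref{sec:bound} states three lemmas and the theorem, and compares the latter with the printed statement. All proofs are in Section~\ref{sec:supp}.

\paragraph{Notations}
Signals have $n_c$ channels and length $n_\ell$. The index $k$ runs over the sources $1,\dots,n_d$, and $d$ runs over the sources and the target $t$. We write $\av_k=\frac1{n_d}\sum_{k=1}^{n_d}$. The Euclidean and operator norms are $\|\cdot\|$, the Frobenius norm is $\|\cdot\|_{\mathrm{Fro}}$, and the conjugate transpose is $\cdot\herm$. The symbols $\succeq$ and $\succ$ denote the usual order on Hermitian matrices.

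\section{Monge Alignment of stationary Gaussian signals}
\label{sec:setting}

This section recalls the objects of \cite{stma}: first the mapping, then the signal model, and finally the estimator.

\subsection{Barycenter and Monge mapping}

Consider covariance matrices $\Sig_d\succ0$. As in the theorem of \cite{stma}, the reference $\oSig$ results from one barycenter iteration started at the Euclidean mean:
\begin{equation}
\label{eq:bary}
\bH=(\av_k\Sig_k)^{1/2},\qquad \bG_k=(\bH\Sig_k\bH)^{1/2},\qquad \oSig=\av_k\bG_k .
\end{equation}
The Monge mapping from $\mathcal N(\mathbf 0,\Sig_t)$ to $\mathcal N(\mathbf 0,\oSig)$ is $\bA=\Sig_t^{-1/2}(\Sig_t^{1/2}\oSig\Sig_t^{1/2})^{1/2}\Sig_t^{-1/2}$. We only need that
\begin{equation}
\label{eq:riccati}
\bA\succeq0\qquad\text{and}\qquad \bA\Sig_t\bA=\oSig .
\end{equation}
Given estimates $\hSig_d\succeq0$, the same formulas define $\hH$, $\hG_k$, $\hoSig$ and, if $\hSig_t$ is invertible, $\hA$. Our constants are expressed through
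\[
q=\max_d\|\Sig_d\|,\qquad \kappa_d=q\|\Sig_d^{-1}\|,\qquad \kappa=\max\{\kappa_t,\ \av_k\kappa_k\}\ge1 .
\]

\subsection{Cross-PSD and its estimation}

\begin{assumption}
\label{ass}
Each signal $\bX_d=[\bx_{d,1},\dots,\bx_{d,n_\ell}]\in\mathbb R^{n_c\times n_\ell}$ satisfies $\vect(\bX_d)\sim\mathcal N(\mathbf 0,\Sig_d)$ with $\Sig_d\succ0$. The matrix $\E[\bx_{d,r}\bx_{d,s}^\top]=\bR_{d,r-s}$ depends only on $r-s$ modulo $n_\ell$. For some $\gamma>0$ and $\rho\in[0,1)$, we have $\|\bR_{d,j}\|\le\gamma\rho^{|j|}$ whenever $|j|\le n_\ell/2$.
\end{assumption}

The domains need not be independent. In the Fourier basis, $\Sig_d$ becomes $\diag(\bQ_d(\omega))_{\omega\in\Omega}$, where
\[
\Omega=\{2\pi l/n_\ell:0\le l<n_\ell\},\qquad \bQ_d(\omega)=\sum_{-n_\ell/2<j\le n_\ell/2}\bR_{d,j}e^{-ij\omega}.
\]
This change of basis is unitary and preserves \eqref{eq:bary} and \eqref{eq:riccati}. As in the proof of \cite{stma}, the filter size $f$ is a proper divisor of $n_\ell$. We let $\hSig_d$ be the matrix whose Fourier blocks are
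\begin{equation}
\label{eq:estimator}
\hQ_d(\omega)=\sum_{r,s=1}^{n_\ell}W_{rs}\,e^{-i(r-s)\omega}\,\bx_{d,r}\bx_{d,s}^\top ,
\end{equation}
where $\bW$ is a real symmetric matrix such that
\begin{equation}
\label{eq:W}
W_{rs}=0\ \text{ for }|r-s|\ge f,\qquad \max\{\|\bW\|,\|\bW\|_{\mathrm{Fro}}^2\}\le\xi\triangleq\frac{2f}{n_\ell}.
\end{equation}
Its lag weights are $b_j=\sum_{r-s=j}W_{rs}$.

\paragraph{Welch estimator}
The estimator of \cite{welch} is the case $\bW=\frac1m\sum_{l=1}^m\bw_l\bw_l^\top$, where the $\bw_l\in\mathbb R^{n_\ell}$ are translates of a window $(w_1,\dots,w_f)$ of unit norm. If each instant lies in at most $\nu$ of these segments, Cauchy--Schwarz gives $\|\bW\|\le\nu/m$. Since $\bW\succeq0$ and $\tr\bW=1$, we also have $\|\bW\|_{\mathrm{Fro}}^2\le\|\bW\|$. Both spacings that appear in \cite{stma} therefore satisfy \eqref{eq:W}: shifts by $f/2$ give $(\nu,m)=(2,2n_\ell/f-1)$, and shifts by one sample give $(\nu,m)=(f,n_\ell-f+1)$. Here $b_j=\sum_sw_sw_{s+j}$, with the window extended by zero.

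\paragraph{Error criterion}
All operations act frequency by frequency, so $\|\hA-\bA\|$ is the largest error over $\Omega$. It dominates the largest error over the $f$ frequencies from which the filters are computed, which is the quantity treated in the proof of \cite{stma}.

\section{Concentration bound of the Monge Alignment}
\label{sec:bound}

We state the deterministic estimates, then the probabilistic one, and combine them.

\subsection{Stability of the mapping}

\begin{lemma}[Residual inequality]
\label{lem:residual}
If $\bB\succ0$, $\hB\succeq0$ and $\bS\succ0$, then
\[
\|\hB-\bB\|\le\|\bB^{-1}\|\,\|\bS^{-1}\|\,\|\hB\bS\hB-\bB\bS\bB\| .
\]
\end{lemma}

Applying it in turn to $\bH$, $\bG_k$ and $\bA$ gives the next lemma, in which the errors need not be small.

\begin{lemma}[Stability of the alignment]
\label{lem:stability}
Let $p_t=1$ and $p_k=(1+\sqrt{\kappa_k/\kappa})/n_d$. Then $\sum_dp_d\le3$, and for all $\hSig_k\succeq0$ and $\hSig_t\succ0$,
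\[
\|\hA-\bA\|\le3\kappa^2\|\hSig_t^{-1}\|\sum_dp_d\|\hSig_d-\Sig_d\| .
\]
\end{lemma}

\subsection{Error of the cross-PSD estimates}

For $\delta\in(0,1)$, the bias and variance terms are
\begin{equation}
\label{eq:terms}
\beta=2\gamma\sum_{j=0}^{f-1}|1-b_j|\rho^j+\frac{2\gamma\rho^f}{1-\rho},\qquad
v=18\,q\max\{g,\sqrt g\},\qquad
g=\frac{2f}{n_\ell}\log\frac{26f^2\,9^{2n_c}}{\delta}.
\end{equation}

\begin{lemma}[Averaged cross-PSD error]
\label{lem:psd}
Under Assumption~\ref{ass} and \eqref{eq:W}, the following hold.
\begin{enumerate}
\item[(i)] For deterministic weights $p_d>0$, with probability at least $1-\delta$, $\ \sum_dp_d\|\hSig_d-\E\hSig_d\|\le v\sum_dp_d$.
\item[(ii)] $\|\E\hSig_d-\Sig_d\|\le\beta$. For the Welch estimator, moreover, $\E\hSig_d\succeq\lmin(\Sig_d)\bI$.
\end{enumerate}
\end{lemma}

\subsection{\STMA{} concentration bound}

\begin{theorem}[\STMA{} concentration bound]
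\label{thm}
Suppose that Assumption~\ref{ass} holds and that the $\hSig_d$ are Welch estimators, with any window and either spacing. For every $\delta\in(0,1)$, there is an event of probability at least $1-\delta$ on which, whenever $\hA$ is defined,
\begin{equation}
\label{eq:main1}
\|\hA-\bA\|\le9\kappa^2\|\hSig_t^{-1}\|\,(\beta+v).
\end{equation}
If $6v\le\lmin(\Sig_t)$, then on the same event $\hA$ is defined and
\begin{equation}
\label{eq:main2}
\|\hA-\bA\|\le18\kappa^2\|\Sig_t^{-1}\|
\Bigg(\underbrace{2\gamma\sum_{j=0}^{f-1}|1-b_j|\rho^j+\frac{2\gamma\rho^f}{1-\rho}}_{\text{Bias}}
+\underbrace{18\,q\max\{g,\sqrt g\}}_{\text{Variance}}\Bigg).
\end{equation}
\end{theorem}

The prefactor in \eqref{eq:main2} involves only $q$, $\|\Sig_t^{-1}\|$ and the average of the $\|\Sig_k^{-1}\|$. It has no further dependence on $n_\ell$, $n_c$, $n_d$ or $f$, and $n_d$ does not enter $g$. The condition for \eqref{eq:main2} reads $g\le(108\kappa_t)^{-2}$, that is, $n_\ell\gtrsim\kappa_t^2f\,(n_c+\log(f/\delta))$. It does not require a small bias, so short filters are covered.

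\subsection{Comparison with the printed statement}
\label{sec:printed}

The theorem in \cite{stma} asserts, for the Welch estimator and with probability greater than $1-\delta$, that
\begin{equation}
\label{eq:printed}
\|\hA-\bA\|\lesssim(C+\av_kc_k)\big(\beta_0+2\widetilde Q\max\{g_0,\sqrt{g_0}\}\big),
\end{equation}
where $\widetilde Q\ge q$ is the supremum of the norms of the cross-PSDs and
\[
\beta_0=2\gamma\sum_{j=0}^{f-1}\frac{j}{n_\ell}\rho^j+\frac{2\gamma\rho^f}{1-\rho},\qquad
g_0=\frac{5f}{2n_\ell}\log\bigg(5f^2\Big(\frac{4\times10^{2n_c}}{\delta}\Big)^{32}\bigg).
\]
We have restored $\gamma$ in $\beta_0$, where it is misprinted as $\delta$. In the proof of \cite{stma}, the constants $C$ and $c_k$ depend, like ours, on the norms of the covariance matrices and of their inverses. Since $g\le g_0$, our variance term is at most the printed one, up to a numerical factor.

Two differences remain. First, the rectangular window used in that proof has $1-b_j=j/f$, so our bias has $j/f$ where $\beta_0$ has $j/n_\ell$. Second, \eqref{eq:main2} has a condition on the signal length. A condition of this kind is implicit in \cite{stma}, where the estimates are assumed to lie in an event whose probability is not evaluated. The next result shows that \eqref{eq:printed} is false unless it is changed in both respects.

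\begin{proposition}[Both corrections are needed]
\label{prop:example}
Let $n_c=n_d=1$ and $f\ge2$, and let the two signals be independent with PSDs $Q_1(\omega)=1$ and $Q_t(\omega)=1+\frac12\cos\omega$. Thus $\gamma=1$, $\rho=1/4$, $q=3/2$ and $\kappa\le3$. For the Welch estimator with any window:
\begin{enumerate}
\item[(a)] for fixed $f$, $\ \Prob\big(\|\hA-\bA\|\ge\frac1{16f^2}\big)\to1$ as $n_\ell\to\infty$;
\item[(b)] for fixed $f$ and $n_\ell$, there is $c>0$ such that $\Prob(\|\hA-\bA\|>x)\ge c\,x^{-n_\ell}$ for all $x\ge1$.
\end{enumerate}
\end{proposition}

As $n_\ell\to\infty$, the right side of \eqref{eq:printed} tends to a constant times $4^{-f}$, which contradicts (a) for large $f$. As $\delta\to0$, it grows like $\log(1/\delta)$ with either bias term, whereas (b) forces growth of order at least $\delta^{-1/n_\ell}$.

The term $\beta_0$ belongs to a different estimator, the truncated periodogram (Blackman--Tukey with a rectangular lag window, see \cite{lamperski}). For it, the same lemmas give the printed right side.

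\begin{corollary}[The printed bias term]
\label{cor}
Under Assumption~\ref{ass}, take $W_{rs}=1/n_\ell$ for $|r-s|<f$ and $W_{rs}=0$ otherwise, and compute $\hA$ from the positive parts of the $\hSig_d$. If $2\beta_0+6v\le\lmin(\Sig_t)$, then with probability at least $1-\delta$,
\[
\|\hA-\bA\|\le36\kappa^2\|\Sig_t^{-1}\|\,(\beta_0+v).
\]
\end{corollary}

\section{Conclusions}

The \STMA{} concentration bound follows from a residual inequality and the exponential moment of a Gaussian quadratic form. The bias-plus-variance structure and the variance rate announced in \cite{stma} hold for every window and any number of possibly dependent domains, once the bias is computed from the actual lag weights and the signals are long enough. As in \cite{stma}, the result concerns one barycenter iteration and the error in the frequency response. It does not address the distance to the exact barycenter or the truncation of the mapping to $f$ taps.

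\section{Supplementary Materials}
\label{sec:supp}

\subsection{Proof of Lemma~\ref{lem:residual}: residual inequality}

Let $\bD=\hB-\bB$. The matrix $\bS\bD$ is similar to the Hermitian matrix $\bS^{1/2}\bD\bS^{1/2}$. Hence $\bS\bD\bu=\lambda\bu$ for a unit vector $\bu$ and a real $\lambda$ with $|\lambda|=\|\bS^{1/2}\bD\bS^{1/2}\|\ge\|\bD\|/\|\bS^{-1}\|$. Then
\[
\bu\herm(\hB\bS\hB-\bB\bS\bB)\bu=\bu\herm(\bD\bS\hB+\bB\bS\bD)\bu=\lambda\,\bu\herm(\hB+\bB)\bu ,
\]
and $\bu\herm(\hB+\bB)\bu\ge1/\|\bB^{-1}\|$. \qed

\subsection{Proof of Lemma~\ref{lem:stability}: stability of the alignment}

Jensen's inequality gives $\av_k\sqrt{\kappa_k}\le\sqrt\kappa$, so $\sum_dp_d\le3$. Multiplying all $\Sig_d$ and $\hSig_d$ by one positive number changes neither side of the claim, so we take $q=1$. Then $\kappa_d^{-1}\bI\preceq\Sig_d\preceq\bI$. By \eqref{eq:bary} and the convexity of $x^{-1}$ and $x^{-1/2}$,
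\[
\kappa^{-1}\bI\preceq\bH^2\preceq\bI,\qquad (\kappa\kappa_k)^{-1/2}\bI\preceq\bG_k\preceq\bI,\qquad \kappa^{-1}\bI\preceq\oSig\preceq\bI .
\]
By \eqref{eq:riccati}, $\kappa^{-1}\bA^2\preceq\oSig\preceq\bA^2$, so $\|\bA\|$ and $\|\bA^{-1}\|$ are at most $\sqrt\kappa$.

\paragraph{Barycenter}
Put $\eps_d=\|\hSig_d-\Sig_d\|$ and $\bar\eps=\av_k\eps_k$, so that $\|\hH^2-\bH^2\|\le\bar\eps$. We show that
\begin{equation}
\label{eq:barybound}
\|\hoSig-\oSig\|\le3\kappa^{3/2}\Big(\bar\eps+\av_k\sqrt{\kappa_k/\kappa}\;\eps_k\Big)=3\kappa^{3/2}\sum_kp_k\eps_k .
\end{equation}
If $\bar\eps>1$, then $\|\hoSig\|\le\av_k\sqrt{(1+\bar\eps)(1+\eps_k)}\le1+\bar\eps$, and the left side is at most $2+\bar\eps\le3\bar\eps$. If $\bar\eps\le1$, then $\|\hH\|^2\le2$, and we write
\[
\hG_k^2-\bG_k^2=\hH(\hSig_k-\Sig_k)\hH+(\hH-\bH)\Sig_k\hH+\bH\Sig_k(\hH-\bH).
\]
Two applications of Lemma~\ref{lem:residual} with $\bS=\bI$ give
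\[
\|\hH-\bH\|\le\sqrt\kappa\,\bar\eps,\qquad \|\hG_k-\bG_k\|\le\sqrt{\kappa\kappa_k}\,\big(2\eps_k+3\sqrt\kappa\,\bar\eps\big).
\]
Averaging over $k$ proves \eqref{eq:barybound}.

\paragraph{Mapping}
By \eqref{eq:riccati} and its analogue for $\hA$,
\[
\hA\hSig_t\hA-\bA\hSig_t\bA=(\hoSig-\oSig)-\bA(\hSig_t-\Sig_t)\bA .
\]
This has norm at most $3\kappa^{3/2}\sum_kp_k\eps_k+\kappa\eps_t\le3\kappa^{3/2}\sum_dp_d\eps_d$. Lemma~\ref{lem:residual} with $\bS=\hSig_t$ and $\|\bA^{-1}\|\le\sqrt\kappa$ finishes the proof. \qed

\subsection{Proof of Lemma~\ref{lem:psd}: averaged cross-PSD error}

Fix a domain and drop its index. Formula \eqref{eq:estimator} defines a Hermitian matrix for every real $\omega$. Let $\bD(\omega)=\hQ(\omega)-\E\hQ(\omega)$ and $Z=\max_{\omega\in\mathbb R}\|\bD(\omega)\|$, so that $\|\hSig-\E\hSig\|\le Z$.

\paragraph{One frequency and one direction}
Fix $\omega$ and a unit vector $\bu\in\mathbb C^{n_c}$. The vector $\by=(e^{-is\omega}\bu\herm\bx_s)_s$ equals $\bL\vect(\bX)$ for a matrix $\bL$ with $\bL\bL\herm=\bI$. Writing $\vect(\bX)=\Sig^{1/2}\bz$ in the time basis, with $\bz$ a real standard Gaussian vector, we get
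\begin{equation}
\label{eq:form}
\bu\herm\hQ(\omega)\bu=\by\herm\bW\by=\bz^\top\bK\bz,\qquad \bK=\operatorname{Re}\big(\Sig^{1/2}\bL\herm\bW\bL\Sig^{1/2}\big).
\end{equation}
By \eqref{eq:W}, the eigenvalues $\mu_l$ of the real symmetric matrix $\bK$ satisfy $|\mu_l|\le q\xi$ and $\sum_l\mu_l^2\le q^2\xi$. Since $-\log(1-x)-x\le x^2$ for $|x|\le1/2$, we have, for $|\theta|\le1/(4q\xi)$,
\begin{equation}
\label{eq:mgf}
\log\E\,e^{\theta\,\bu\herm\bD(\omega)\bu}=\frac12\sum_l\big(-\log(1-2\theta\mu_l)-2\theta\mu_l\big)\le2\theta^2q^2\xi .
\end{equation}

\paragraph{All frequencies and directions}
The function $\bD$ is a trigonometric polynomial of degree less than $f$. Each of its Fourier coefficients has norm at most $Z$, so $\bD$ is Lipschitz with constant $\sum_{|j|<f}|j|Z\le f^2Z$. Take $13f^2$ equally spaced frequencies, and a $1/4$-net of the unit sphere of $\mathbb C^{n_c}=\mathbb R^{2n_c}$ with at most $9^{2n_c}$ points \cite[Corollary 4.2.13]{vershynin}. Moving $\omega$ to the grid changes $\bu\herm\bD(\omega)\bu$ by at most $\pi Z/13\le Z/4$, and moving $\bu$ to the net changes it by at most $Z/2$. So $|\bu\herm\bD(\omega)\bu|\ge Z/4$ for one of these finitely many pairs $(\omega,\bu)$. Summing the moments in \eqref{eq:mgf} over the pairs and over both signs of $\theta$ gives
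\begin{equation}
\label{eq:mgfZ}
\E\,e^{\theta Z/4}\le26f^2\,9^{2n_c}\,e^{2\theta^2q^2\xi},\qquad 0<\theta\le\frac1{4q\xi}.
\end{equation}

\paragraph{All domains}
By convexity of the exponential, \eqref{eq:mgfZ} also holds for $\overline Z=\sum_dp_dZ_d/\sum_dp_d$. Take $\theta=\tau/(4q\xi)$ with $\tau=\min\{1,\sqrt g\}$. By Markov's inequality, with probability at least $1-\delta$,
\[
\overline Z\le\frac{4g}{\theta\xi}+8\theta q^2\xi=\frac{16qg}{\tau}+2q\tau\le v .
\]
This proves (i).

\paragraph{Expectation}
From \eqref{eq:estimator}, $\E\hQ(\omega)=\sum_{|j|<f}b_j\bR_je^{-ij\omega}$, with $b_{-j}=b_j$ and $f\le n_\ell/2$. Subtracting $\bQ(\omega)$ term by term and using $\|\bR_j\|\le\gamma\rho^{|j|}$ gives the bound $\beta$. For the Welch estimator, $\bW\succeq0$ has trace one, so \eqref{eq:form} gives $\E\,\bu\herm\hQ(\omega)\bu=\tr(\bW\bL\Sig\bL\herm)\ge\lmin(\Sig)$. This proves (ii). \qed

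\subsection{Proof of Theorem~\ref{thm}: \STMA{} concentration bound}

Apply Lemma~\ref{lem:psd} with the weights of Lemma~\ref{lem:stability}. Since $\sum_dp_d\le3$ and $p_t=1$, with probability at least $1-\delta$,
\begin{equation}
\label{eq:event}
\sum_dp_d\|\hSig_d-\Sig_d\|\le3(\beta+v)\qquad\text{and}\qquad\|\hSig_t-\E\hSig_t\|\le3v .
\end{equation}
Welch estimates are positive semidefinite, so the first inequality and Lemma~\ref{lem:stability} give \eqref{eq:main1}. The second and Lemma~\ref{lem:psd}(ii) give $\lmin(\hSig_t)\ge\lmin(\Sig_t)-3v$. If $6v\le\lmin(\Sig_t)$, then $\hSig_t$ is invertible with $\|\hSig_t^{-1}\|\le2\|\Sig_t^{-1}\|$, and \eqref{eq:main2} follows. \qed

\subsection{Proof of Proposition~\ref{prop:example}: both corrections are needed}

With one source, \eqref{eq:bary} gives $\oSig=\Sig_1$ and $\hoSig=\hSig_1$. The blocks of $\bA$ and $\hA$ at frequency zero are thus $a=(3/2)^{-1/2}$ and $\widehat a=(\widehat Q_1(0)/\widehat Q_t(0))^{1/2}$, and $\|\hA-\bA\|\ge\widehat a-a$.

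(a) Some $w_s$ has modulus at least $f^{-1/2}$, and it is a sum of at most $f$ increments of the window extended by zero. By Cauchy--Schwarz,
\[
1-b_1=\frac12\sum_{s\in\mathbb Z}(w_{s+1}-w_s)^2\ge\frac1{2f^2}.
\]
By Lemma~\ref{lem:psd}(i), $\widehat Q_1(0)$ and $\widehat Q_t(0)$ converge in probability to their means $1$ and $1+b_1/2$. By convexity of $x^{-1/2}$, the limit of $\widehat a-a$ is
\[
\Big(\frac32-\frac{1-b_1}2\Big)^{-1/2}-\Big(\frac32\Big)^{-1/2}\ge\Big(\frac32\Big)^{-3/2}\,\frac{1-b_1}4>\frac1{16f^2}.
\]

(b) Since $\|\bW\|\le1$, we have $\widehat Q_t(0)\le\|\bX_t\|^2$. The events $\{\widehat Q_1(0)>1\}$ and $\{\|\bX_t\|\le1/(2x)\}$ are independent. The first has positive probability. The second has probability at least a constant times $x^{-n_\ell}$, because the density of $\bX_t$ is bounded below on the unit ball of $\mathbb R^{n_\ell}$. On their intersection, $\widehat a-a>2x-1\ge x$. \qed

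\subsection{Proof of Corollary~\ref{cor}: the printed bias term}

Each row of $\bW$ has fewer than $2f$ nonzero entries, all equal to $1/n_\ell$, so \eqref{eq:W} holds. Also $b_j=1-|j|/n_\ell$ for $|j|<f$, so $\beta=\beta_0$. Thus \eqref{eq:event} holds with probability at least $1-\delta$, and then $\lmin(\hSig_t)\ge\lmin(\Sig_t)-\beta_0-3v\ge\lmin(\Sig_t)/2$. Since $\Sig_d\succeq0$, the negative eigenvalues of $\hSig_d$ have modulus at most $\|\hSig_d-\Sig_d\|$. Passing to positive parts therefore at most doubles each error and leaves $\hSig_t$ unchanged. Lemma~\ref{lem:stability} gives the result. \qed

\end{document}
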